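# A short counting proof for the min-heap integer resource allocation algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Resource allocation; Min-heap; Continuous relaxation; Potential function

**Abstract.** This paper revisits the algorithm of Xu, Yan, Cai and Lin for dividing $D$ indivisible units among $n$ agents with smooth, strongly convex costs. We derive its correctness and its iteration bounds from one observation: the set of unallocated units that are cheaper than some allocated unit never grows, and while it is nonempty, every allocation removes a member. No proximity theorem is needed, and the iterates are never compared with an optimal solution. For individual bounds $[0,D]$, with constant-time evaluation of the costs, their derivatives and the inverses of the derivatives, we recover the running time $\mathcal O(n\log n+n\log D)$ under the curvature condition used in the original analysis. The original bisection needs some such condition, but a weighted-median pivot removes it.

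## 1. Introduction

The integer resource allocation problem (iRAP) asks for the cheapest way to divide $D$ identical units among $n$ agents, each having a convex cost and bounds on its share. It arises in the distribution of effort, in production planning and in the apportionment of seats [1,2].

The classical solution selects the smallest marginal costs, one at a time [1,3]. Weinstein and Yu [4] instead start from the continuous relaxation and correct its solution. The jump-and-step method of apportionment [2,5] likewise jumps to an estimate and then adjusts the total greedily. Selection [6] and scaling [7] give running time $\mathcal O(n\log(D/n))$ for $D\ge 2n$.

Xu, Yan, Cai and Lin [8] propose an algorithm that needs only bisection and two heaps, and that has a distributed version. It rounds down a solution of the relaxation, restores the total, and then exchanges units between agents. Their main result is that it reaches an optimum [8, Theorem 1] within an explicit number of iterations [8, Theorem 2]. For individual bounds $[0,D]$ and a curvature ratio below $nD$, this gives running time $\mathcal O(n\log n+n\log D)$ [8, Section 3.2].

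The existing analyses of such exchanges that we know measure the distance to an optimum. In [8], a telescoping argument first proves optimality. A lemma with five cases then shows that every iteration approaches the final optimum, a proximity lemma locates that optimum, and two further cases combine the lemmas. Discrete convex analysis offers a more general route with the same ingredients: the exact length of steepest descent, due to Murota [9] and Shioura [10] (see also [11]), and a proximity theorem such as that of [12].

The first contribution of this paper is to replace these ingredients by one count. Call an unallocated unit *skipped* if it is cheaper than some allocated unit. Rounding down leaves at most one skipped unit per agent. No move creates one, and every allocation removes one until none is left. A feasible state without skipped units is optimal. This proves Theorems 1 and 2 of [8] for the same algorithm and with the same constants. It also treats exact and approximate relaxation solutions at once.

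The optimality criterion is classical [1,3]. So is the fact that greedy moves preserve the absence of skipped units, which underlies jump-and-step. Marginal costs are counted through a continuous inverse in [5], and a related monotonicity of the steepest slope appears in [11, Proposition 3.3]. What we add is the use of the number of skipped units as a potential for the whole run.

The second contribution is a small supplement on the bisection. We make its dependence on the curvature explicit and remove that dependence with the weighted-median device of Johnson and Mizoguchi [13]. We claim no improvement on the running times of [6,7].

Section 2 states the problem, and Section 3 analyzes the centralized algorithm. Section 4 transfers the analysis to digraphs. Section 5 gives two examples, and Section 6 concludes.

**Notation.** Floors and ceilings of vectors are taken entrywise, $|\cdot|$ denotes absolute value or cardinality, and $[t]_+=\max\{t,0\}$.

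## 2. Preliminaries and problem formulation

### 2.1. Resource allocation problem with integer resources

Let $\underline x_i\le\bar x_i$ and $D$ be integers with $\sum_i\underline x_i<D<\sum_i\bar x_i$. A *state* is a vector $x\in\mathbb Z^n$ with $\underline x_i\le x_i\le\bar x_i$ for all $i$. The iRAP is

$$
\text{minimize }\sum_{i=1}^nF_i(x_i)\quad\text{over all states }x\text{ with }\sum_{i=1}^nx_i=D. \tag{1}
$$

Its *relaxation* allows real $x_i$. We keep the hypothesis of [8].

**Assumption 1.** Each $F_i$ is twice continuously differentiable, and $F_i''\ge l_i>0$ on $[\underline x_i,\bar x_i]$ for a constant $l_i$.

Put $J_i=F_i'$. For $\lambda\in\mathbb R$, let $\phi_i(\lambda)$ be the minimizer of $F_i(t)-\lambda t$ on $[\underline x_i,\bar x_i]$. Thus $\phi_i$ is continuous and nondecreasing. It equals $J_i^{-1}$ between the *breakpoints* $J_i(\underline x_i)$ and $J_i(\bar x_i)$, and is constant on either side. Write $\phi=(\phi_1,\dots,\phi_n)$ and $S=\sum_i\phi_i$. The relaxation solution is $\hat x^*=\phi(\lambda^*)$, where $S(\lambda^*)=D$.

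### 2.2. Units and prices

A *unit* is a pair $(i,k)$ with $k$ an integer and $\underline x_i<k\le\bar x_i$. Its *price* is

$$
c(i,k)=F_i(k)-F_i(k-1),
$$

which is nondecreasing in $k$ by convexity. In state $x$, the unit is *held* if $k\le x_i$ and *free* otherwise. Then

$$
\sum_iF_i(x_i)=\sum_iF_i(\underline x_i)+\text{total price of the held units}. \tag{2}
$$

A free unit is *skipped* if it is strictly cheaper than some held unit. Let $W(x)$ be the set of skipped units.

## 3. Centralized algorithm

### 3.1. Min-heap and relaxation based algorithm

We restate the two procedures of [8]. The first solves the relaxation to tolerance $1$, the value used in their complexity analysis.

> **Algorithm 1 (bisection).**
>
> *Initialization.* Sort the breakpoints. By binary search, find consecutive ones $\alpha<\beta$ with $S(\alpha)<D\le S(\beta)$.
>
> *Update.* Put $\lambda=(\alpha+\beta)/2$. If $|S(\lambda)-D|\le1$, return $\phi(\lambda)$. Otherwise replace $\alpha$ by $\lambda$ if $S(\lambda)<D$, replace $\beta$ by $\lambda$ if not, and repeat.

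In [8], the lower and upper breakpoints are searched separately, and the bracket collapses to a point if the search finds an exact solution. Neither detail affects the bounds below.

The second procedure starts from the rounded-down output of the first. It keeps two min-heaps, with keys

$$
\delta_i^+=F_i(x_i+1)-F_i(x_i),\qquad \delta_i^-=F_i(x_i-1)-F_i(x_i).
$$

A key is $+\infty$ if the corresponding change would violate a bound. Ties are broken arbitrarily.

> **Algorithm 2 (min-heap correction).** In each iteration, let $i$ minimize $\delta_i^+$ and let $j$ minimize $\delta_j^-$.
>
> *Step 1.* While the total of $x$ differs from $D$, increase $x_i$ by one if the total is too small, and decrease $x_j$ by one if it is too large.
>
> *Step 2.* While $\delta_i^++\delta_j^-<0$, increase $x_i$ by one and decrease $x_j$ by one.

Each agent's prices are nondecreasing. Hence increasing $x_i$ takes a cheapest free unit, and we call this an *addition*. Decreasing $x_j$ releases a most expensive held unit, and we call this a *removal*.

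**Lemma 1.** *Neither an addition nor a removal puts a new unit into $W$. If $W\ne\emptyset$, an addition takes a unit out of $W$.*

**Theorem 1.** *Under Assumption 1, Algorithm 2 started from any state terminates at a globally optimal solution of (1).*

Both proofs are in the Appendix.

### 3.2. Computational complexity analysis

To bound the number of iterations, it suffices to count the units skipped at the start.

**Theorem 2.** *Suppose Assumption 1 holds. Let $z=\phi(\lambda)$ for any $\lambda\in\mathbb R$, and put $L=\sum_i\lfloor z_i\rfloor$ and $U=\sum_i\lceil z_i\rceil$. Started from $\lfloor z\rfloor$, Algorithm 2 makes exactly $|D-L|$ iterations of Step 1 and at most $[U-\max\{D,L\}]_+$ iterations of Step 2. In particular:*

*(a) If $z=\hat x^*$, Step 1 has exactly $D-\sum_i\lfloor\hat x_i^*\rfloor$ iterations, and Step 2 has at most $\sum_i\lceil\hat x_i^*\rceil-D$.*

*(b) If $|S(\lambda)-D|\le1$, the two steps together have at most $n$ iterations.*

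**Proof.** On $[\underline x_i,\bar x_i]$, the convex function $F_i(t)-\lambda t$ is nonincreasing up to $z_i$ and nondecreasing afterwards. Therefore

$$
c(i,k)\le\lambda\ \text{ if }k\le z_i,\qquad c(i,k)\ge\lambda\ \text{ if }k-1\ge z_i .
$$

In state $\lfloor z\rfloor$, every held unit thus has price at most $\lambda$. A skipped unit $(i,k)$ is free and has price below $\lambda$, so $k-1<z_i<k$. This gives

$$
|W(\lfloor z\rfloor)|\le U-L .
$$

Step 1 makes $|D-L|$ moves, of which $[D-L]_+$ are additions. By Lemma 1, it leaves at most

$$
\big[\,U-L-[D-L]_+\big]_+=[U-\max\{D,L\}]_+
$$

skipped units. Every iteration of Step 2 reduces $|W|$, as shown in the proof of Theorem 1. This proves the general bound.

For (a), note that $L\le D\le U$. For (b), the two bounds add up to one of $U-D$, $U-L$ and $D-L$. Each is an integer below $n+1$, since $U-L\le n$ and both $L$ and $U$ differ from $S(\lambda)$ by less than $n$. □

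Part (a) is Theorem 2 of [8]. For the running time we use the cost model implicit in [8]: arithmetic, comparison, rounding and evaluation of $F_i$, $J_i$ or $\phi_i$ take constant time. Let $\bar l_i$ be the maximum of $F_i''$ on $[\underline x_i,\bar x_i]$, and let $\kappa=\max_i\bar l_i/l_i$ be the *curvature ratio*.

**Theorem 3.** *Suppose Assumption 1 holds and all individual bounds are $[0,D]$. In the above cost model, Algorithms 1 and 2 solve (1) in time $\mathcal O(n\log n+n\log D+n\log\kappa)$. This is $\mathcal O(n\log n+n\log D)$ when $\kappa\le nD$, as assumed in [8, Section 3.2].*

**Proof.** Algorithm 2 takes time $\mathcal O(n\log n)$ by Theorem 2(b), since a heap update costs $\mathcal O(\log n)$. The initialization of Algorithm 1 has the same bound, and each of its updates costs $\mathcal O(n)$.

Put $w_i=\phi_i(\beta)-\phi_i(\alpha)$. Both $D$ and $S(\lambda)$ lie in $[S(\alpha),S(\beta)]$, so Algorithm 1 stops once $\sum_iw_i\le1$. The initial bracket has no breakpoint in its interior. Hence either $\phi_i$ is constant on it, or it lies in $[J_i(0),J_i(D)]$ and has length at most $\bar l_iD$. As $\phi_i$ is $(1/l_i)$-Lipschitz, in both cases $w_i\le2^{-t}\kappa D$ after $t$ halvings. So $\lceil\log_2(nD\kappa)\rceil$ halvings suffice. □

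This completes the proof of the main result of [8]. Example 2 below shows that the dependence on $\kappa$ cannot be dropped for Algorithm 1. It disappears with a different choice of $\lambda$.

Given numbers $m_i$ with positive weights, a *weighted median* is a value $m$ among them such that each of the sets $\{i:m_i\le m\}$ and $\{i:m_i\ge m\}$ carries at least half the total weight. One can be found in worst-case linear time [13], [14, Problem 9-2].

**Proposition 1.** *In Algorithm 1, let $\lambda$ instead be a weighted median of the numbers $m_i=J_i(\phi_i(\alpha)+w_i/2)$, with weights $w_i$, over the agents with $w_i>0$. Under Assumption 1, with bounds $[0,D]$ and the same cost model, the total running time is then $\mathcal O(n\log n+n\log D)$ for every $\kappa$.*

**Proof.** The point $\phi_i(m_i)$ is the midpoint of $[\phi_i(\alpha),\phi_i(\beta)]$, so $\alpha<m_i<\beta$. Replacing $\alpha$ by $\lambda$ at least halves every $w_i$ with $m_i\le\lambda$. Replacing $\beta$ by $\lambda$ at least halves every $w_i$ with $m_i\ge\lambda$. No weight increases, so each update removes at least a quarter of $\sum_iw_i$. This sum is initially at most $nD$. Hence there are $\mathcal O(\log(nD))$ updates, each of cost $\mathcal O(n)$. The other costs are as in Theorem 3. □

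## 4. Distributed algorithm

Now let the agents communicate along the edges of a digraph.

**Assumption 2.** The digraph is strongly connected.

The distributed algorithm [8, Algorithm 4] replaces each heap by minimum consensus and breaks ties with distinct labels. It compares $\sum_ix_i$ with $D$ through an average consensus subroutine. As in Theorems 3 and 4 of [8], we take this comparison to be correct. We do not analyze the subroutine or its stopping rule. Those two theorems then read as follows.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, the labels are distinct, and the comparisons with $D$ are correct. From any state, the distributed algorithm terminates at a globally optimal solution. From $\lfloor\phi(\lambda)\rfloor$, its numbers of state updates obey Theorem 2.*

**Proof.** In a round of minimum consensus, each agent takes the least of its own value and those of its in-neighbors. By Assumption 2, all agents know the global minimum after $n-1$ rounds. A second minimum consensus, on the labels of the minimizers, selects exactly one of them. The state updates therefore form a run of Algorithm 2, and Theorems 1 and 2 apply. □

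## 5. Examples

**Example 1 (the iteration bound is attained).** Take $n=4$, $D=3$ and bounds $[0,3]$. Let $F_1(t)=F_2(t)=F_3(t)=(3t-2)^2$ and $F_4(t)=(t-1)^2$. Then $\hat x^*=(\frac23,\frac23,\frac23,1)$, so $L=1$ and $U=4$. The agents' first units have prices $-3,-3,-3,-1$, and all other prices are positive. One run is the following.

| Move | State | Skipped units |
|---|---|---|
| Start | $(0,0,0,1)$ | 3 |
| Step 1 | $(1,0,0,1)$ | 2 |
| Step 1 | $(1,1,0,1)$ | 1 |
| Step 2 | $(1,1,1,0)$ | 0 |

Step 2 has exactly $U-D=1$ iteration.

**Example 2 (midpoint bisection depends on the curvature).** Take $n=2$, $D=3$, bounds $[0,3]$ and $F_1(t)=F_2(t)=e^{Kt}/K$ with $K>0$. The initial bracket is $[1,e^{3K}]$, and on it $S(\lambda)=2\ln\lambda/K$. Stopping requires $\lambda\le e^{2K}$, whereas the $t$-th midpoint is at least $2^{-t}e^{3K}$. Algorithm 1 therefore needs at least $K/\ln2$ updates, although $n$ and $D$ are fixed.

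## 6. Conclusions

Counting skipped units proves termination, optimality and the iteration bounds of the min-heap algorithm. The count uses only convexity and does not require an optimal multiplier. Bounds on the curvature are needed only for the midpoint bisection. It would be interesting to find an equally direct count for nested or polymatroid constraints.

## Appendix

**Proof of Lemma 1.** A unit can enter $W$ in only two ways: it is free and strictly cheaper than a newly held unit, or it is newly free and strictly cheaper than a held unit. The first is impossible because an addition takes a cheapest free unit. The second is impossible because a removal releases a most expensive held unit.

If some free unit is skipped, then so is every cheapest free unit. In that case an addition takes a member of $W$. □

**Proof of Theorem 1.** Since $\sum_i\underline x_i<D<\sum_i\bar x_i$, the moves of Step 1 are always available, and that step ends with total $D$.

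In Step 2, $\delta_i^+$ is the least price of a free unit and $-\delta_j^-$ is the greatest price of a held unit. So the loop continues exactly when $W\neq\emptyset$. In that case $i\ne j$, because each agent's prices are nondecreasing. The unit taken is cheaper than $(j,x_j)$, which thus remains a most expensive held unit. An iteration is therefore an addition followed by a removal. By Lemma 1 it reduces $|W|$, so Step 2 ends with $W=\emptyset$ and total $D$.

Now no free unit is cheaper than a held one, so the held units form a cheapest set of their cardinality. Every feasible state holds the same number $D-\sum_i\underline x_i$ of units. By (2), the final state is optimal. □
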